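\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Regret Lower Bound for\\ Bandits with Local Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the regret lower bound of Ren, Zhou, Liu, and Shroff for multi-armed bandits with local differential privacy (LDP). One application of Jensen's inequality handles the bandit, and one quadratic identity handles the privacy constraint. No bandit lower bound, data-processing inequality, or contraction theorem is invoked. The proof covers every privacy level and yields a constant at least four times the original one. We also show that two assumptions implicit in the original statement cannot be dropped.
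\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

In a multi-armed bandit (MAB) problem, an agent repeatedly chooses among arms with unknown reward distributions and tries to earn nearly as much as the best arm would. When the rewards come from people, such as patients reporting whether a treatment worked, each person may randomize the report before releasing it. Local differential privacy quantifies this protection. The agent learns less from each pull, and so it must spend more pulls on inferior arms.

Ren, Zhou, Liu, and Shroff \cite[Theorem~1]{RZLS} quantified this cost. For Bernoulli rewards, privacy level $\epsilon>0$, and gaps $\Delta_a$, their lower bound on the regret $R(T)$ reads
\begin{align}\label{eq:original}
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ \geq\ \frac{1}{(e^\epsilon-e^{-\epsilon})^2}\sum_{a:\Delta_a>0}\frac{1}{\Delta_a}.
\end{align}
Their proof imports a theorem of Lai--Robbins type and an inequality for the Kullback--Leibler (KL) divergence between densities with bounded ratio, and it joins the two by a calculation with rational functions. Our aim is to prove \eqref{eq:original} directly from the definitions.

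\subsection{Problem formulation}

\paragraph{Bandit model.} An \emph{instance} is a vector $(\mu_1,\dots,\mu_n)\in[0,1]^n$. Every pull of arm $a$ produces an independent Bernoulli$(\mu_a)$ reward. We write $\mu^*:=\max_a\mu_a$ and $\Delta_a:=\mu^*-\mu_a$, and we call $a$ \emph{suboptimal} when $\Delta_a>0$.

\paragraph{Regret minimization.} Write $A^t$ for the arm chosen in round $t$, and $N_a^T$ for the number of rounds $t\leq T$ with $A^t=a$. The regret is $R(T):=\sum_a\Delta_a\,\E N_a^T$. All logarithms are natural.

\paragraph{Local differential privacy.} We use the model of \cite{RZLS}, in which a curator randomizes each reward and the agent sees only the result.

\begin{definition}[$\epsilon$-LDP policy]
A randomized map $M:\{0,1\}\to\mathbb{R}$ is \emph{$\epsilon$-DP} if
\[
\Prob\{M(r)\in E\}\leq e^\epsilon\,\Prob\{M(r')\in E\}
\]
for all $r,r'\in\{0,1\}$ and all Borel sets $E$. An \emph{$\epsilon$-LDP policy} applies such a map, with fresh randomness, to the reward of each round $t$ to obtain a response $X^t$. It chooses $A^t$ as a measurable function of $(U,X^1,\dots,X^{t-1})$, where $U$ is an independent random seed whose law does not depend on the instance.
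\end{definition}

\begin{definition}[Consistency \cite{LR}]
A policy is \emph{consistent} if, on every instance, $R(T)=o(T^\alpha)$ for every $\alpha>0$.
\end{definition}

\subsection{Related work}

Logarithmic lower bounds go back to Lai and Robbins \cite{LR}, and we keep their idea of raising the mean of one suboptimal arm until it is the best. The textbook proof \cite[Chapter~16]{LS} uses the chain rule for KL divergence, the Bretagnolle--Huber inequality, and a well-chosen event. The shortest proof we know, and the closest to ours, is that of Garivier, M\'enard, and Stoltz \cite[Section~2]{GMS}. After the chain rule, they represent $N_a^T/T$ by an event on an enlarged probability space, apply the data-processing inequality, bound the resulting binary divergence, and use consistency on both instances.

We retain the statistic $N_a^T/T$ and the standard computation of the mean log-likelihood ratio. In place of the enlarged space, data processing, and the binary divergence, we apply Jensen's inequality once, using the random variable $T^{1-N_a^T/T}$. Consistency is then needed on the modified instance only. This use of Jensen's inequality is the easy half of the Donsker--Varadhan formula \cite{DV}, which is a familiar tool in sequential problems (see, e.g., \cite{DS}). The saving comes from the choice of the random variable.

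For LDP bandits, Gajane, Urvoy, and Kaufmann \cite{GUK} found matching bounds for binary responses, with a lower bound built on \cite{GMS}. Basu, Dimitrakakis, and Tossou \cite{BDT} treated general mechanisms through the contraction theorem of Duchi, Jordan, and Wainwright \cite{DJW}. The constant of that theorem, $\min\{4,e^{2\epsilon}\}(e^\epsilon-1)^2$, is too large to give \eqref{eq:original} for all $\epsilon$.

One can obtain \eqref{eq:original} by combining \cite{GMS} with the sharper $\chi^2$ contraction theorem of Asoodeh and Zhang \cite{AZ}. Another route uses the fact that every $\epsilon$-DP map of a bit is a post-processing of randomized response \cite[Theorem~18]{KOV}. Together with \cite{GUK}, this even determines the optimal asymptotic constant, so our contribution is the proof rather than the improved constant. Steinberger \cite[Section~2.1]{St} used the same factorization and data processing to find the largest Fisher information of a privatized bit. Our Lemma~\ref{lem:privacy} rests on that same bound, which we obtain by multiplying two densities.

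\subsection{Main results}

\begin{itemize}
\item We give a self-contained proof of \eqref{eq:original} for all $\epsilon>0$ and all $\epsilon$-DP mechanisms, with a larger constant (Theorem~\ref{thm:LB}).
\item We show that \eqref{eq:original} needs the two usual assumptions of a Lai--Robbins bound: the policy is consistent, and $\mu^*<1$ (Proposition~\ref{prop:needed}).
\end{itemize}

\section{Lower bound}

In this section, we state the lower bound and explain its assumptions. Complete proofs are in the supplementary material. The privacy level enters through
\[
v_\epsilon:=\frac{1}{e^\epsilon+e^{-\epsilon}-2}.
\]

\begin{restatable}[Lower bound]{theorem}{RestateLB}\label{thm:LB}
For every $\epsilon>0$, every consistent $\epsilon$-LDP policy, and every Bernoulli instance with $\mu^*<1$,
\[
\liminf_{T\to\infty}\frac{R(T)}{\log T}\ \geq\ \big(v_\epsilon+\mu^*(1-\mu^*)\big)\sum_{a:\Delta_a>0}\frac{1}{\Delta_a}.
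\]
\end{restatable}

\noindent\textbf{Remark.}
i) Since $v_\epsilon\,(e^\epsilon-e^{-\epsilon})^2=e^\epsilon+e^{-\epsilon}+2\geq4$, Theorem~\ref{thm:LB} implies \eqref{eq:original} with a factor of four to spare.
ii) The best arm need not be unique, arms of mean zero are allowed, and the responses may be discrete, continuous, or mixed.
iii) The proof passes through a finite-time inequality, \eqref{eq:finite} below, which holds for every $\epsilon$-LDP policy, consistent or not.

\medskip
The statement in \cite{RZLS} mentions neither consistency nor $\mu^*<1$. Both are implicit in its appeal to a Lai--Robbins bound, which needs an instance where a suboptimal arm has been raised above $\mu^*$ and a policy that performs well there. The next proposition shows that \eqref{eq:original} is false if either assumption is removed. It plays no part in the proof of Theorem~\ref{thm:LB}.

\begin{restatable}[Both assumptions are needed]{proposition}{RestateNeeded}\label{prop:needed}
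Fix $\epsilon>0$ and an instance with a suboptimal arm.
i) Some $\epsilon$-LDP policy has zero regret on this instance.
ii) If $\mu^*=1$, then for every $\eta>0$ some consistent $\epsilon$-LDP policy has $\limsup_{T\to\infty}R(T)/\log T\leq\eta$ on this instance.
\end{restatable}

Part ii) reflects the known fact that information about the optimal mean can remove the logarithmic cost of exploration \cite{BPR,GMS}.

\section{Conclusion}

This paper derived the regret lower bound for LDP bandits from Jensen's inequality and a quadratic identity for the response densities. The argument is valid at every privacy level and imports no result from bandit theory or information theory.

\clearpage
\appendix
\noindent{\LARGE Supplementary material}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:LB}}
\RestateLB*

\begin{proof}
Let $\nu$ be the sum of the laws of $M(1)$ and $M(0)$, and let $f$ and $g$ be their respective densities with respect to $\nu$. All integrals are against $\nu$. We may take $f+g=1$ and, by privacy, $e^{-\epsilon}\leq f/g\leq e^\epsilon$ everywhere. The response to an arm of mean $p$ has density
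\[
h_p:=pf+(1-p)g.
\]
This lies between $1/(1+e^\epsilon)$ and $1$, so all integrals and expectations below are finite. Privacy is used through the following estimate, proved in Section~\ref{sec:lemma}.

\begin{restatable}{lemma}{RestatePrivacy}\label{lem:privacy}
For all $p,q\in[0,1]$, we have $\displaystyle\int h_p\log\frac{h_p}{h_q}\ \leq\ \kappa:=\frac{(q-p)^2}{v_\epsilon+q(1-q)}$.
\end{restatable}

Fix a suboptimal arm $a$ and a number $q\in(\mu^*,1]$, and put $p:=\mu_a$ and $N:=N_a^T$. Let $\E'$ and $R'$ denote expectation and regret on the instance in which $\mu_a$ is replaced by $q$.

The past $(U,X^1,\dots,X^{t-1})$ determines $A^t$, and given this past, $X^t$ has the response density of arm $A^t$. Hence the likelihood ratio of $(U,X^1,\dots,X^T)$, for the modified instance against the original one, is
\[
L=\prod_{t\leq T:\,A^t=a}\frac{h_q(X^t)}{h_p(X^t)},
\qquad\text{and}\qquad
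\E\log L=\sum_{t=1}^T\Prob\{A^t=a\}\int h_p\log\frac{h_q}{h_p}\ \geq\ -\kappa\,\E N.
\]
The convex function $x\mapsto T^x$ is at most $1+Tx$ at $x=0$ and $x=1$, and therefore on all of $[0,1]$. Taking $x=1-N/T$, changing measure, and applying Jensen's inequality gives
\begin{align}\label{eq:finite}
\log\big(1+\E'[T-N]\big)
&\geq\log\E'\big[T^{1-N/T}\big]=\log\E\big[L\,T^{1-N/T}\big]\nonumber\\
&\geq\E\log\big(L\,T^{1-N/T}\big)\ \geq\ \log T-\Big(\kappa+\frac{\log T}{T}\Big)\E N.
\end{align}

On the modified instance, every arm other than $a$ has gap at least $q-\mu^*$, so $\E'[T-N]\leq R'(T)/(q-\mu^*)$. By consistency, the left side of \eqref{eq:finite} is $o(\log T)$. Dividing by $\log T$, we obtain
\[
\liminf_{T\to\infty}\frac{\E N_a^T}{\log T}\ \geq\ \frac1\kappa=\frac{v_\epsilon+q(1-q)}{(q-\mu_a)^2}.
\]
Let $q\downarrow\mu^*$, multiply by $\Delta_a$, and sum over the suboptimal arms.
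\end{proof}

\subsection{Proof of Lemma~\ref{lem:privacy}}\label{sec:lemma}
\RestatePrivacy*

\begin{proof}
Privacy gives $f/g+g/f\leq e^\epsilon+e^{-\epsilon}$, that is, $fg\geq v_\epsilon(f-g)^2$. Therefore
\begin{align}\label{eq:identity}
h_q\,h_{1-q}=fg+q(1-q)(f-g)^2\ \geq\ \big(v_\epsilon+q(1-q)\big)(f-g)^2.
\end{align}
Using in turn $\log x\leq x-1$, then $\int(h_p-h_q)=0$, and then \eqref{eq:identity} with $h_p-h_q=(p-q)(f-g)$, we get
\[
\int h_p\log\frac{h_p}{h_q}\ \leq\ \int\frac{h_p(h_p-h_q)}{h_q}=\int\frac{(h_p-h_q)^2}{h_q}\ \leq\ \kappa\int h_{1-q}=\kappa.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:needed}}
\RestateNeeded*

\begin{proof}
Label the arms so that arm $1$ is optimal on the given instance. For i), take any $\epsilon$-DP map and always pull arm $1$.

For ii), we use two published facts.
\begin{itemize}
\item If $S$ is a sum of $t$ independent $[0,1]$-valued variables and $x>0$, then each of $\Prob\{S\geq\E S+x\}$ and $\Prob\{S\leq\E S-x\}$ is at most $e^{-2x^2/t}$ \cite{Ho}.
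\item The algorithm UCB1 has regret $O(\log T)$ on every fixed bandit with rewards in $[0,1]$ \cite[Theorem~1]{ACF}.
\end{itemize}
Let $M$ be randomized response \cite{Wa}, which keeps its input with probability $m:=e^\epsilon/(1+e^\epsilon)$ and flips it otherwise. This map is $\epsilon$-DP, and the responses of arm $a$ have mean $m_a:=1-m+(2m-1)\mu_a$. All gaps are multiplied by $2m-1>0$. Hence UCB1, run on the responses, has true regret $R_0(T)=O(\log T)$ on every instance.

Fix $K\geq2$, and let $S_t$ be the sum of the first $t$ responses of arm $1$. Our policy pulls arm $1$ up to time
\[
\tau:=\inf\big\{t\geq1:\ S_t\leq mt-\sqrt{t\log(Kt)}\big\}
\]
and then starts UCB1 afresh on the subsequent responses. Since $R_0$ is nondecreasing, on every instance
\[
R(T)\leq\Delta_1\,\E\min\{\tau,T\}+\Prob\{\tau<\infty\}\,R_0(T).
\]

If $\mu_1<1$, then $\gamma:=m-m_1>0$. For all large $t$ we have $\sqrt{t\log(Kt)}\leq\gamma t/2$, so
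\[
\Prob\{\tau>t\}\leq\Prob\{S_t>m_1t+\gamma t/2\}\leq e^{-\gamma^2t/2}.
\]
Thus $\E\tau<\infty$ and $R(T)=O(\log T)$.

If $\mu_1=1$, then $\Delta_1=0$ and $m_1=m$. In this case $\Prob\{\tau<\infty\}\leq\sum_{t\geq1}(Kt)^{-2}\leq2/K^2$, and so $R(T)\leq2R_0(T)/K^2$.

The policy is therefore consistent for every $K$. The given instance has $\mu_1=1$, and $R_0$ does not depend on $K$, so a large enough $K$ gives $\limsup_{T\to\infty}R(T)/\log T\leq\eta$.
\end{proof}

\end{document}
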